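# Tight Bounds for Stochastic and Adversarial Bandits with Growing Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal dependence on the horizon $T$ for stochastically constrained bandits in which the $n$-th switch costs $n^\alpha$. Rouyer, Seldin and Cesa-Bianchi (2021) introduced this problem and proved a regret bound that is polynomial in $T$, and sublinear only for $\alpha<3/2$. We show that, when the smallest gap $\Delta$ is not the reciprocal of an integer, the optimal rate is
$$\Theta\Big((\ln T)^{\frac{(1+\alpha)m}{m+\alpha}}\Big),\qquad m=\lfloor 1/\Delta\rfloor .$$
The exponent is thus a step function of the gap, and one algorithm attains it without knowing the gap. For gaps below $1/2$, our lower bound rules out logarithmic regret under every unbounded non-decreasing cost sequence. If an adversarial guarantee is also required, the optimal rate becomes $\Theta((\ln T)^{1+\alpha})$, which is strictly larger.

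## 1. Introduction

In many sequential decision problems a change of action has a price, and the price rises as changes accumulate. Equipment wears with each reconfiguration, and customers tolerate each new revision less than the previous one. A learner in this position must obtain as much information as possible from each switch.

For a fixed switching cost, the adversarial problem is well understood. Playing in blocks gives regret $\mathcal O(T^{2/3})$ (Arora et al., 2012). Dekel et al. (2014) proved that this is optimal up to a logarithm, and Gan (2026) showed that the exact order for unit costs is $(T/\ln T)^{2/3}$. With i.i.d. losses, elimination algorithms achieve logarithmic regret with few switches (Gao et al., 2019). If the sample sizes double, $\mathcal O(\ln\ln T)$ switches suffice with high probability at a fixed gap, so even polynomially growing costs are harmless.

Between these regimes lies the stochastically constrained regime of Wei and Luo (2018), where the gaps are fixed but all the means drift together. Rouyer et al. (2021) asked whether logarithmic regret is possible there under switching costs, and whether logarithmic regret can be combined with an adversarial guarantee. They also introduced varying costs. For costs $n^\alpha$, their Theorem 4 and Corollary 5 bound the regret of Tsallis-Switch by
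$$\mathcal O\Big(T^{\frac{2\alpha+2}{2\alpha+3}}\Big)\qquad\text{and}\qquad \mathcal O\Big(T^{\frac{2\alpha+1}{2\alpha+3}}+T^{\frac{4\alpha}{2\alpha+3}}\Big) \tag{1}$$
in the adversarial and stochastically constrained regimes, respectively.

Amir et al. (2022) answered both questions positively for a fixed cost. Their analysis controls the mean number of switches, which is not enough for growing costs. Their lower bound, of order $1/(\Delta^2\ln^3T)$, vanishes at a fixed gap as $T$ grows. We know of no earlier improvement of the second bound in (1), and of no fixed-gap lower bound for it beyond the $\ln T$ of Lai and Robbins (1985).

### Main contributions

We show how far the second bound in (1) can be improved, both with and without the first. For growing costs, both questions of Rouyer et al. have negative answers. For example, when $\alpha=1$, bound (1) is $T^{4/5}$, and the optimal rates are as follows.

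| Smallest gap | Optimal rate | Optimal rate with an adversarial guarantee |
|---|---|---|
| $1/2<\Delta<1$ | $\ln T$ | $(\ln T)^2$ |
| $1/3<\Delta<1/2$ | $(\ln T)^{4/3}$ | $(\ln T)^2$ |
| $1/4<\Delta<1/3$ | $(\ln T)^{3/2}$ | $(\ln T)^2$ |
| $1/5<\Delta<1/4$ | $(\ln T)^{8/5}$ | $(\ln T)^2$ |

The steps arise because losses are bounded. A visit to a worse arm looks like a temporary rise of the drift. The environment can conceal the gap by producing such rises spontaneously. The learner can respond by timing a shorter visit inside one of them, which produces a rise twice as high. Only $m$ rises fit into $[0,1]$, and as a result a visit of length $M$ is worth about $M^{1/m}$ bits.

Concealing a gap in a common drift is an idea of Cesa-Bianchi et al. (2013) and Dekel et al. (2014). We replace their Gaussian walks by an $m$-state chain. Gan (2026) uses random switching times to learn more per switch, with a different estimator. Our search for a predictable stretch is related to selective prediction (Drucker, 2013; Qiao and Valiant, 2019).

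## 2. Problem Setting and Notations

There are $K\ge2$ arms and a known horizon $T$. Loss vectors $\ell_t\in[0,1]^K$ are generated before the game. In round $t$ the learner plays an arm $J_t$ and observes only $\ell_{t,J_t}$. Let $S_T$ be the number of rounds $t\ge2$ with $J_t\ne J_{t-1}$. The $n$-th switch costs $\lambda_n\geq 0$. The pseudo-regret without and with switching costs is
$$R_T=\mathbb E\sum_{t=1}^T\ell_{t,J_t}-\min_i\mathbb E\sum_{t=1}^T\ell_{t,i},\qquad \mathrm{RS}_T=R_T+\mathbb E\sum_{n=1}^{S_T}\lambda_n .$$
Unless stated otherwise, $\lambda_n=n^\alpha$ for a known $\alpha>0$. Then $s$ switches cost between $s^{1+\alpha}/(1+\alpha)$ and $s^{1+\alpha}$.

Rouyer et al. advance the cost index at every block of their algorithm, even when the arm does not change. This can only increase the cost, so our lower bounds also hold under their accounting. Our upper bounds are for the accounting above.

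In the *adversarial regime*, the losses form an arbitrary fixed sequence. In the *stochastically constrained regime*, the vectors $\ell_t$ are independent and
$$\mathbb E\,\ell_{t,i}=w_t+\Delta_i .$$
Here the drift $(w_t)$ is an arbitrary fixed sequence, $\Delta_{i^*}=0$ for one arm $i^*$, and $\Delta=\min_{i\ne i^*}\Delta_i>0$. We call this an *environment with gap $\Delta$*. In such an environment, $R_T=\sum_t\mathbb E\Delta_{J_t}$. We write $\mathrm{RS}_T(\Delta)$ for the supremum of $\mathrm{RS}_T$ over environments with gap $\Delta$.

An algorithm is *consistent* if, for every $\Delta$, there is an $a<1$ such that $R_T=\mathcal O(T^a)$ uniformly over environments with gap $\Delta$. Tsallis-Switch is consistent for every $\alpha$.

Constants $c,C>0$ and asymptotic notation may depend on $K,\alpha,\Delta$ and, in lower bounds, on the algorithm. They never depend on $T$ or on the drift.

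## 3. Working with Nested Blocks

Our basic tool is a *probe*. It tests whether a home arm $h$ is better than a challenger $i$ by visiting the challenger at most once. Its parameters are an integer depth $m\ge1$, a margin $\varepsilon\in(0,1)$ and an integer strength $I$. Put
$$k=mI,\qquad b=\lceil 2k/\varepsilon^2\rceil,\qquad a_j=\frac j{m+1},\qquad n_j=2^{(2m-j)I}\quad(0\le j\le m).$$
The parameters are *admissible* if $I\ge12$ and $k^{m+1}\le2^I$.

An $m$-block, also called a *cell*, consists of $b$ consecutive rounds. For $j<m$, a $j$-block consists of $k$ consecutive $(j+1)$-blocks, called its children. A probe lasts for $n_0$ consecutive $0$-blocks.

For each cell, let $X$ and $Y$ be the average losses of $h$ and $i$ in that cell, whether observed or not. A block is *$j$-high* if $X\ge a_j$ in all its cells. The probe proceeds as follows.

1. Draw $j$ uniformly from $\{0,\dots,m-1\}$, and then $U$ uniformly from $(0,n_j/4]$.
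2. Go through the $(j+1)$-blocks $u=1,2,\dots$, playing $h$ and running Hedge on $k+1$ experts. One expert never bets. Expert $r\in\{0,\dots,k-1\}$ bets on a block if it has exactly $r$ earlier siblings and all of them are $j$-high. A bet gains $2$ if the block is $j$-high and loses $1$ otherwise. Let $q_u\in[0,1]$ be the weight of the experts betting on block $u$.
3. In the first block $u$ with $q_1+\dots+q_u\ge U$, if there is one, play $i$ instead of $h$. Then stop Hedge and play $h$ until the probe ends.
4. *Confirm* if a block was visited, $Y\ge a_{j+1}+2\varepsilon$ in all its cells, and fewer than $n_{j+1}$ of the other $(j+1)$-blocks are $(j+1)$-high.

Hedge is tuned for $n_0k^m$ steps and gains in $[-1,2]$. On every prefix of every sequence, its gain is then at least that of each expert minus
$$\rho=3\sqrt{n_0k^m\ln(k+1)/2} \tag{2}$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

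## 4. The Algorithm

A strong probe spends a long time on the home arm, which is costly if that arm is suboptimal. Our algorithm, Ladder, therefore raises the strength only as evidence accumulates. A *cycle* means playing every arm once, in uniformly random order.

**Algorithm 1 (Ladder).** For stages $s=16,17,\dots$, put $B=2^s$ and do the following.

1. Play $B$ cycles. Let $h$ be the arm with the smallest average loss in these cycles. Let $d$ be its lead over the runner-up, minus $B^{-1/4}$.
2. If $d>0$, put
$$\hat m=\lfloor1/d\rfloor,\qquad \varepsilon=\frac14\Big(d-\frac1{\hat m+1}\Big),\qquad \bar I=\Big\lfloor\frac{(\varepsilon^2B^\alpha/3)^{1/\hat m}}{\hat m}\Big\rfloor .$$
Go to the next stage if $d\le0$, or $\hat m>s$, or $\bar I<s^2$.
3. Set $G=0$ and repeat the following *rung*.
   - Put $I=\min\{\bar I,\ s^2+\lfloor G/(12\hat m)\rfloor\}$.
   - For each $i\ne h$ in turn, run probes with parameters $(\hat m,\varepsilon,I)$ until one confirms.
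   - Add $I$ to $G$. If $G\ge4\log_2T$, commit to $h$ for the rest of the game.

   Go to the next stage once this stage has used $B$ probes without committing.

## 5. Main Results

We first consider algorithms that need only perform well in the stochastically constrained regime.

**Theorem 1.** *Let $\Delta\in(0,1]$, $m=\lfloor1/\Delta\rfloor$ and $\gamma=\frac{(1+\alpha)m}{m+\alpha}$. If $1/\Delta$ is not an integer, every consistent algorithm satisfies*
$$\mathrm{RS}_T(\Delta)\ge c(\ln T)^\gamma$$
*for all large $T$. Furthermore, for every $\Delta\in(0,1]$ and $T\ge2$, Ladder satisfies*
$$\mathrm{RS}_T(\Delta)\le C(\ln T)^\gamma .$$

The proof is in Section 6. Since $\gamma\le m$, the regret is polylogarithmic for every $\alpha$, and the problem has no threshold at $\alpha=3/2$. The lower bound comes from the following trade-off, which does not involve the costs.

**Theorem 2.** *Let $m\ge1$ be an integer with $m\Delta<1$. For every consistent algorithm there are $c>0$ and $T_0$ such that, for all $T\ge T_0$ and all real $I\ge2m$, some environment with gap $\Delta$ and Bernoulli losses satisfies*
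$$I\,(\mathbb ES_T+1)+I^{1-m}R_T\ \ge\ c\ln T .$$

The trade-off also identifies the cost sequences that allow logarithmic regret.

**Corollary 3.** *Let $\Delta<1/2$ and let $(\lambda_n)$ be non-decreasing. A consistent algorithm with $\mathrm{RS}_T(\Delta)=\mathcal O(\ln T)$ exists if and only if $(\lambda_n)$ is bounded.*

### 5.1. Adding an Adversarial Guarantee

Ladder eventually commits, so it is not robust to adversarial losses. Since $\gamma<1+\alpha$, the next theorem shows that no algorithm attaining the rate of Theorem 1 can retain the first bound in (1).

**Theorem 4.** *Let $\Delta,a\in(0,1)$. Any algorithm with $R_T=\mathcal O(T^a)$ in the adversarial regime has $\mathrm{RS}_T\ge c(\ln T)^{1+\alpha}$, for all large $T$, in an i.i.d. environment with gap $\Delta$. Conversely, there is an algorithm that has $\mathrm{RS}_T=\mathcal O\big(T^{\frac{2\alpha+2}{2\alpha+3}}\big)$ in the adversarial regime and $\mathrm{RS}_T(\Delta)=\mathcal O((\ln T)^{1+\alpha})$ for every $\Delta$.*

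The proof is in Appendix B.

## 6. Proofs

We begin with the environments used in the lower bound. Fix $m,\Delta,I$ as in Theorem 2, and put
$$\delta=\frac{1-m\Delta}{m+3},\qquad D=\Delta+\delta,\qquad \theta_j=I^{j-m}\quad(0\le j<m).$$

Let $(Z_t)$ be a Markov chain on $\{0,\dots,m-1\}$ with $Z_0=0$. From state $j$, it moves to each state outside $\{0,j\}$ with probability $\theta_0$. If $j\ge1$, it drops to $0$ with probability $\theta_j$. Otherwise it stays at $j$. The probability of leaving $j$ is at most $m\theta_j\le1/2$, and every transition has probability at least $I^{-m}$.

Put $x_t=2\delta+DZ_t$. We define two laws $P$ and $Q$. Under both, the losses given $(Z_t)$ are independent Bernoulli variables, with the following means.

| | Arm $1$ | Arm $2$ | Arms $3,\dots,K$ |
|---|---|---|---|
| $P$ | $x_t$ | $x_t+D-\delta$ | $x_t+D$ |
| $Q$ | $x_t$ | $x_t-\delta$ | $x_t$ |

All means lie in $[\delta,1-\delta]$. The law $P$ is a mixture of environments with best arm $1$ and gap $\Delta$. The law $Q$ is a mixture of environments with best arm $2$ and gap $\delta$. Let $N_T$ be the number of rounds with $J_t\ne1$.

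The next two lemmas bound the information in a visit from above and from below. They are proved in Appendix A.

**Lemma 5.** *For any algorithm, the laws of its actions and observations satisfy*
$$\mathrm{KL}(P\,\|\,Q)\le C\big(I\,(\mathbb E_PS_T+1)+I^{1-m}\,\mathbb E_PN_T\big),$$
*where $C$ depends only on $m$ and $\delta$.*

**Lemma 6.** *A probe with admissible parameters plays the challenger for at most $M=3k^m/\varepsilon^2$ rounds and lasts at most $8^kM$ rounds. In the stochastically constrained regime, conditionally on the history before the probe:*

1. *if $\Delta_i\le\Delta_h$, it confirms with probability at most $2^{-I/2}$;*
2. *if $\Delta_i-\Delta_h\ge\frac1{m+1}+4\varepsilon$, it confirms with probability at least $\frac1{5m}$.*

**Proof of Theorem 2.** By consistency at gaps $\Delta$ and $\delta$, and Markov's inequality, there is an $a<1$ such that, uniformly in $I$,
$$P(N_T\ge T/2)+Q(N_T<T/2)=\mathcal O(T^{a-1}).$$
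The Bretagnolle–Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Hence $\mathrm{KL}(P\|Q)\ge(1-a)\ln T-\mathcal O(1)$.

The right-hand side of Lemma 5 is an average over paths of $(Z_t)$, so some path attains at least that average. This path defines an environment with gap $\Delta$, in which $R_T\ge\Delta\,\mathbb EN_T$. ∎

**Proof of Corollary 3.** For a fixed cost $\lambda\ge\sqrt{K/T}$, Theorem 1 of Amir et al. (2022) gives $\mathrm{RS}_T=\mathcal O\big((1+\lambda/\Delta)\ln T\sum_{i\ne i^*}\Delta_i^{-1}\big)$. This covers bounded sequences.

Conversely, suppose that $\mathrm{RS}_T(\Delta)\le C\ln T$. Apply Theorem 2 with $m=2$ and the constant $I=\max\{4,2C/c\}$. For every large $T$, this gives an environment with $\mathbb ES_T\ge c'\ln T$. If $\lambda_n\to\infty$, then for every $L$ there is a $C_L$ such that $s$ switches cost at least $Ls-C_L$. Taking $L>C/c'$ gives a contradiction. ∎

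**Proof of Theorem 1.**

*Proof of the lower bound.* We have $m\Delta<1$, so Theorem 2 applies with $I=(\ln T)^{\alpha/(m+\alpha)}$ for large $T$. In the resulting environment, either
$$R_T\ge\tfrac c2I^{m-1}\ln T=\tfrac c2(\ln T)^\gamma\qquad\text{or}\qquad \mathbb ES_T+1\ge\tfrac c2(\ln T)^{m/(m+\alpha)} .$$
In the second case, Jensen's inequality shows that the expected switching cost is at least $(\mathbb ES_T)^{1+\alpha}/(1+\alpha)=\Omega((\ln T)^\gamma)$.

*Proof of the upper bound.* Extend the environment beyond round $T$ with the same gaps, and let Ladder run until it commits, in stage $\sigma$. Each round contributes $\Delta_{J_t}\ge0$ to the regret. It therefore suffices to bound the expected cost of this run, charging $T$ for a wrong commitment.

Every probe in stage $s$ has $I\ge s^2\ge256$ and $\hat m\le s\le\sqrt I$. It is admissible, because
$$(\hat m+1)\log_2(\hat mI)\le\tfrac32(\sqrt I+1)\log_2I\le I .$$
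By Lemma 6 and the choice of $I$, its visit lasts at most $B^\alpha$ rounds, and the whole probe lasts at most $2^{3s^3+G/4}B^\alpha$ rounds.

In a cycle, the difference between the observed losses of arms $i$ and $i'$ lies in $[-1,1]$. It has mean $\Delta_i-\Delta_{i'}$, because the order is random. Call a stage *accurate* if, for all pairs of arms, the average difference in step 1 is within $B^{-1/4}$ of its mean. By Hoeffding's inequality, a stage is inaccurate with conditional probability at most $K^2e^{-\sqrt B/2}$.

We first bound the cost of running step 3 with $h\ne i^*$, which can happen only in an inaccurate stage. The sequence of strengths is determined at the start of step 3. Completing a rung of strength $I$ requires a confirmation against $i^*$ within $B$ attempts. By Lemma 6, this has conditional probability at most $B2^{-I/2}\le2^{-I/4}$. Hence each value $G$ on the ladder is reached with probability at most $2^{-G/4}$.

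There are at most $B$ rungs, each with at most $B$ probes, and commitment has probability at most $1/T$. The expected regret of step 3 is thus at most $2^{3s^3}B^{2+\alpha}+1$. Over all stages, wrong home arms contribute at most
$$\sum_{s\ge16}K^2e^{-2^{s/2}/2}\big(2^{3s^3+(2+\alpha)s}+1\big)\le C .$$

Apart from this contribution, a stage incurs regret at most $KB+B^{1+\alpha}$. Every stage makes at most $(K+3)B$ switches. Summing the geometric series gives
$$\mathrm{RS}_T\le C+C\,\mathbb E\,2^{(1+\alpha)\sigma}. \tag{3}$$

It remains to bound $\sigma$. Consider an accurate stage in which $B$ exceeds a sufficiently large constant. Then $h=i^*$ and $\Delta-2B^{-1/4}\le d\le\Delta$. Since $\frac1{m+1}<\Delta\le\frac1m$, we have
$$\hat m=m\le s,\qquad \varepsilon\ge\tfrac18\big(\Delta-\tfrac1{m+1}\big),\qquad \bar I\ge cB^{\alpha/m}\ge s^2 .$$
Thus step 3 is run. Every challenger has gap at least $d=\frac1{m+1}+4\varepsilon$, so each probe confirms with conditional probability at least $1/(5m)$.

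While $I<\bar I$, a rung increases $G$ by at least $1+G/(12m)$. The strength therefore reaches $\bar I$ within $\mathcal O(\ln\bar I)=\mathcal O(s)$ rungs. Consequently, commitment requires at most $C(s+B^{-\alpha/m}\ln T)$ confirmations. This number is at most $B/(10m)$ in all stages from some $s^*$ onwards, where
$$2^{s^*}\le C(\ln T)^{m/(m+\alpha)} .$$
For $s\ge s^*$, comparison with a binomial variable and Hoeffding's inequality give
$$\mathbb P(\sigma>s)\le K^2e^{-\sqrt B/2}+e^{-B/(50m^2)} .$$
It follows that $\mathbb E\,2^{(1+\alpha)\sigma}\le2^{(1+\alpha)s^*}+C$. Substituting into (3) completes the proof. ∎

## 7. Discussion

Polynomially growing costs separate three problems that all have logarithmic regret under a fixed cost. For $\Delta<1/2$ with $1/\Delta$ not an integer, the optimal exponent of $\ln T$ is $1$ with i.i.d. losses, $\gamma\in(1,1+\alpha)$ under drift, and $1+\alpha$ with an adversarial guarantee.

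Several questions remain. Our bounds are tight in $T$ only, and the constants of Ladder are too large for practical use. When $\Delta=1/m$ with $m\ge2$, Theorem 2 applies with $m-1$, so we locate the exponent only between two adjacent steps. Our algorithms use the horizon, whereas Tsallis-Switch does not. Finally, the probe relies on independent noise and on a drift that does not react to the learner. The lower bounds carry over to broader definitions of the regime, but the analysis of Ladder does not.

## References

- I. Amir, G. Azov, T. Koren and R. Livni. Better best of both worlds bounds for bandits with switching costs. *NeurIPS*, 2022.
- R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.
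- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.
- N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
- A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.
- C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
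- M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.
- C. Rouyer, Y. Seldin and N. Cesa-Bianchi. An algorithm for stochastic and adversarial bandits with switching costs. *ICML*, 2021. arXiv:2102.09864.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. Proofs of the Lemmas

### A.1. Bounding the Divergence

**Proof of Lemma 5.** Let $A_t=\mathbb 1(J_t\ne1)$ and $A_0=0$. Every arm other than $1$ has the same mean at level $z$ under $P$ as at level $z+1$ under $Q$. Accordingly, define
$$Z'_t=\min\{Z_t+A_t,\ m-1\}\ \text{ under }P,\qquad Z'_t=Z_t\ \text{ under }Q .$$
By data processing, it suffices to compare the joint laws of the learner's random seed and the sequence $(Z'_t,\ell_{t,J_t})_{t\le T}$.

Under $Q$, given the past of this sequence and the seed, $Z'_t$ is one step of the chain from $Z'_{t-1}$. The observed loss then has the $Q$-mean of arm $J_t$ at level $Z'_t$.

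Let $\mathcal F_{t-1}$ be generated by the seed, the past observations and $Z_0,\dots,Z_{t-1}$. It determines $J_t$. Let $\kappa_t$ be the divergence of the $P$-law of $(Z'_t,\ell_{t,J_t})$ given $\mathcal F_{t-1}$ from the conditional $Q$-law just described. The chain rule and convexity give
$$\mathrm{KL}(P\|Q)\le\sum_t\mathbb E_P\kappa_t .$$

Under $P$, the mean of the observed loss equals the $Q$-mean at level $Z'_t$, unless $A_t=1$ and $Z_t=m-1$. In that event, the two Bernoulli laws have divergence at most $\ln(1/\delta)$. We distinguish three cases, bounding the divergence of $Z'_t$ by its cross-entropy in the last two.

- If $A_{t-1}=A_t=0$, the conditional laws coincide and $\kappa_t=0$.
- If $A_{t-1}\ne A_t$, then $\kappa_t\le m\ln I+\ln(1/\delta)\le CI$, because all transitions have probability at least $I^{-m}$. There are at most $S_T+1$ such rounds.
- Suppose that $A_{t-1}=A_t=1$ and $Z_{t-1}=j$. If $Z$ stays, then so does $Z'$, and the negative log-probability of this under $Q$ is at most $2m\theta_{Z'_{t-1}}\le2mI\theta_j$. The chain $Z$ moves with probability at most $m\theta_j$. Also, $Z_t=m-1$ has probability at most $I\theta_j$, since $I\theta_{m-1}=1$ and this state is entered from any other with probability $\theta_0$. Hence
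$$\kappa_t\le2mI\theta_j+m^2\theta_j\ln I+I\theta_j\ln(1/\delta)\le CI\theta_j .$$

Let $\mathcal T$ be the set of rounds of the third kind. Whether $t\in\mathcal T$ is determined by $\mathcal F_{t-1}$. Therefore
$$\mathbb E_P\sum_{t\in\mathcal T}\theta_{Z_{t-1}}\mathbb 1(Z_{t-1}\ge1)$$
is the expected number of drops to $0$ during $\mathcal T$.

In each maximal stretch away from arm $1$, drops to $0$ outnumber departures from $0$ by at most one. There are at most $S_T+1$ such stretches. The expected number of departures from $0$ during $\mathcal T$ is at most $(m-1)\theta_0\mathbb E_PN_T$. Adding the rounds with $Z_{t-1}=0$, we obtain
$$\mathbb E_P\sum_{t\in\mathcal T}\theta_{Z_{t-1}}\le\mathbb E_PS_T+1+mI^{-m}\,\mathbb E_PN_T .$$
Combining the three cases proves the lemma. ∎

### A.2. Analysis of a Probe

**Proof of Lemma 6.** The visited block has at most $bk^{m-1}\le M$ rounds. The probe has $n_0k^mb\le4^kkM\le8^kM$ rounds.

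Condition on the history before the probe. Let $\mathcal E$ be the event that $X$ and $Y$ are within $\varepsilon$ of their means in every cell. There are at most $2^{(2m+1)I}$ cells, so Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le4\cdot2^{(2m+1)I}e^{-4mI}\le2^{-I}.$$

Define $q_u$ for all $u$ by running Hedge on the complete sequence of home losses. These weights agree with those of the probe up to and including the visited block, and they do not depend on $U$. Hence, given $j$ and all the losses, each block is visited with probability at most $4/n_j$.

*First part of the lemma.* Fix $j$. Let $\mathcal A$ be the deterministic set of $(j+1)$-blocks in which every cell has $\mathbb EX\ge a_{j+1}+\varepsilon$. Suppose that $\mathcal E$ holds and the probe confirms.

In each visited cell, $\mathbb EX\ge\mathbb EY\ge a_{j+1}+\varepsilon$, so the visited block belongs to $\mathcal A$. Every other block in $\mathcal A$ is $(j+1)$-high, so $|\mathcal A|\le n_{j+1}$. A fixed set of at most this size contains the visited block with probability at most $4n_{j+1}/n_j=4\cdot2^{-I}$. The probability of confirming is therefore at most $5\cdot2^{-I}\le2^{-I/2}$.

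*Second part of the lemma.* Fix losses for which $\mathcal E$ holds. Let $H_j$ be the number of $j$-blocks that are $j$-high. Then $H_0=n_0$. Also $H_m=0$, since every cell satisfies
$$X\le\mathbb EY-\tfrac1{m+1}-3\varepsilon<a_m .$$
Hence some $j<m$ has $H_j\ge n_j$ and $H_{j+1}<n_{j+1}$. The probe draws this $j$ with probability $1/m$, and we condition on that draw.

If the visited block is $j$-high, then in all its cells
$$Y\ge X+\tfrac1{m+1}+2\varepsilon\ge a_{j+1}+2\varepsilon ,$$
and the probe confirms. We show that a $j$-high block is visited with probability at least $1/4$.

Let $F_r$ be the number of $j$-blocks whose first $r$ children are $j$-high. Then $F_0=n_0k^j$ and $F_k=H_j\ge n_j$, so
$$F_0/F_k\le k^j2^{jI}\le2^{(j+1)I}\le2^k .$$
Thus $F_{r+1}\ge F_r/2$ for some $r<k$. The total gain of expert $r$ is $3F_{r+1}-F_r\ge F_{r+1}\ge n_j$.

Let $y_u$ indicate that block $u$ is $j$-high. Comparing Hedge with expert $r$, and with the expert that never bets, gives
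$$\sum_uq_u(3y_u-1)\ge n_j-\rho,\qquad \sum_{u\le v}q_u(3y_u-1)\ge-\rho\quad\text{for all }v. \tag{4}$$
By (2) and admissibility, $\rho\le3\cdot2^{(m+1/2)I}$. Since $n_j\ge2^{(m+1)I}$ and $I\ge12$, we have $1+\rho\le n_j/16$.

The first inequality in (4) now yields $\sum_uq_u>n_j/4$. Let $v$ be the last index with $\sum_{u\le v}q_u\le n_j/4$. This sum is at least $n_j/4-1$, and each block $u\le v$ is visited with probability exactly $4q_u/n_j$. By the second inequality in (4), a $j$-high block is visited with probability at least
$$\frac4{n_j}\sum_{u\le v}q_uy_u\ge\frac4{3n_j}\Big(\frac{n_j}4-1-\rho\Big)\ge\frac14 .$$
The probe therefore confirms with probability at least $(1-2^{-I})/(4m)\ge1/(5m)$. ∎

## Appendix B. Proof of Theorem 4

### B.1. The Lower Bound

We use geometrically growing epochs, in the manner of Auer and Chiang (2016). By increasing $a$, we may assume that $R_T\le T^a$ on all loss sequences for large $T$. Let arm $1$ have constant loss $1-\Delta$, and let all other arms have loss $1$. Put $\beta=1+\lceil8/(1-\Delta)\rceil$ and $t_r=\beta^r\lceil T^a\rceil$. The game contains $\Omega(\ln T)$ epochs $(t_r,t_{r+1}]$.

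Let $p$ be the probability that arm $2$ is not played in epoch $r$. Modify the sequence by giving arm $2$ loss $0$ in that epoch, and giving all arms loss $0$ afterwards. The learner still misses arm $2$ in the epoch with probability $p$. Its regret against arm $2$ is then at least $8pt_r-t_r$. This is at most $T^a\le t_r$, so $p\le1/4$.

Return to the original losses. If arm $1$ is omitted from some epoch with probability above $1/4$, then $R_T\ge\Delta T^a/4$ and the claim follows. Otherwise, each epoch contains a switch with probability at least $1/2$. Then $\mathbb ES_T=\Omega(\ln T)$, and Jensen's inequality gives the claim.

### B.2. The Upper Bound

The algorithm monitors a candidate arm and falls back on an adversarial method if necessary, as in Bubeck and Slivkins (2012). Triggering the fallback by a switch count follows Amir et al. (2022). Put $N=\lceil T^{2/(2\alpha+3)}\rceil$ and $r_n=2\sqrt{\ln(KT)/n}$.

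1. **Selection.** Play cycles until, after some number $n$ of them, an arm $h$ leads all others in average loss by at least $2r_n$. Put $\eta=r_n/8\le1/16$, and $V_i=\sqrt T$ for each $i\ne h$.
2. **Monitoring.** Call $i\ne h$ *active* while $V_i<T$. In each pair of rounds, test at most one active arm, choosing $i$ with probability $p_i=2/(\eta V_i)$. To test $i$, play $h$ and $i$ in random order and multiply $V_i$ by $1+\eta\xi$, where $\xi$ is the observed loss of $i$ minus that of $h$. If there is no test, play $h$ twice.
3. **Fallback.** Before each cycle or pair, check whether at least $N$ switches have been made. Before each pair, also check whether $\sum_ip_i>1$. In either case, finish the game with a fresh copy of Tsallis-INF on blocks of length $\lceil T/N\rceil$.

**The adversarial regime.** There are at most $2N+K$ switches, which cost $\mathcal O(N^{1+\alpha})$. Selection and tests occupy $\mathcal O(N)$ rounds, since every cycle and every test contains a switch.

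Tsallis-INF has pseudo-regret at most $4\sqrt{KN}+1$ over $N$ rounds with losses in $[0,1]$ (Zimmert and Seldin, 2021, Theorem 1). The fallback therefore contributes $\mathcal O(T/\sqrt N)$.

It remains to compare $h$ with a fixed arm $i\ne h$ during monitoring. While $i$ is active, the conditional expected increment of $V_i$ over a pair of rounds equals the sum of $\ell_{t,i}-\ell_{t,h}$ over that pair. Stop when $i$ becomes inactive or monitoring ends, and let $V_i^{\rm end}>0$ be the value at that time.

By optional stopping, the expected excess loss of $h$ over $i$ up to that time is $\sqrt T-\mathbb EV_i^{\rm end}$. The excess over the rest of monitoring is at most $T\,\mathbb 1(V_i^{\rm end}\ge T)\le V_i^{\rm end}$. The expected total is at most $\sqrt T$, plus $1$ for an incomplete final pair. Altogether,
$$\mathrm{RS}_T=\mathcal O\big(N^{1+\alpha}+T/\sqrt N+\sqrt T\big)=\mathcal O\big(T^{\frac{2\alpha+2}{2\alpha+3}}\big).$$

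**The stochastically constrained regime.** Let $T$ be large. By Hoeffding's inequality, with probability at least $1-1/T$, all pairwise estimates are within $r_n$ of their means throughout selection. In that case, selection ends with $h=i^*$, $r_n\le\Delta$ and $n\le1+36\ln(KT)/\Delta^2$. Condition on such an outcome. Then $c\le\eta\le\Delta/8$.

In every test, $|\xi|\le1$ and the conditional mean of $\xi$ is at least $8\eta$. Since $(1+x)^{-4}\le1-4x+16x^2$ for $|x|\le1/16$, the conditional mean of $(1+\eta\xi)^{-4}$ is at most $1-16\eta^2$.

Let $\tau_i$ count the tests of arm $i$ so far. Then $V_i^{-4}e^{16\eta^2\tau_i}$ is a nonnegative supermartingale that starts at $T^{-2}$. By the maximal inequality, it stays below $1/T$ for all $i$ with probability at least $1-K/T$.

On this event, $V_i>T^{1/4}$ throughout, so $\sum_ip_i\le1$ for large $T$. Moreover, while $i$ is active, $e^{16\eta^2\tau_i}<T^3$, so each arm is tested $\mathcal O(\ln T)$ times. The fallback is never triggered, and there are $\mathcal O(\ln T)$ switches and suboptimal plays.

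The exceptional events have probability $\mathcal O(1/T)$, and the cost on them is at most $T+(2N+K)^{1+\alpha}=\mathcal O(T)$. Hence $\mathrm{RS}_T(\Delta)=\mathcal O((\ln T)^{1+\alpha})$. ∎
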